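# A SHORT PROOF OF CONSISTENCY FOR THE B-SPLINE REGRESSION ESTIMATE UNDER GENERAL CENSORSHIP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laroussi proved almost sure $L_2$ convergence of a truncated, weighted least squares spline estimate with data-dependent knots and degree. Her setting has bounded data and a known probability of being uncensored, which is bounded away from zero and depends only on the response. We give a short proof in the same setting and under the same condition on the mesh of the knots. The idea is that a truncated spline has small total variation, whatever its knots and coefficients. One fixed partition of the line and Hoeffding's inequality then replace covering numbers and Vapnik–Chervonenkis theory. The growth condition also improves: for at most $K$ knot intervals and degree at most $M$, it suffices that $KM+M^2=o(n)$.

*Key words and phrases.* Least squares regression, B-splines, censored data, total variation, strong consistency.

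## 1. Introduction

A least squares estimate minimizes an empirical risk, and it is consistent when that risk is uniformly close to the true one over a rich enough class. The usual tools for proving this come from Vapnik and Chervonenkis [20], Pollard [17] and Haussler [6]. For splines with data-dependent knots, see Kohler [9] and Györfi et al. [5, Chapter 14].

Under censoring, the uncensored observations are reweighted. Kohler et al. [10] studied regression with right censored data. Kebabi et al. [8] treated least squares in the twice censored model of Patilea and Rolin [16]. Boukeloua and Messaci [3] described these models, together with the doubly censored model of Turnbull [18], by a single function $g$, the probability of being uncensored. Laroussi [11] used this description for regression, and then proved strong consistency of the B-spline estimate [12, Theorem 3.1].

The proof in [12] adapts that of [5], and we know of no simpler one. It rests on four results: a uniform deviation inequality with random covering numbers, a bound on covering numbers by the Vapnik–Chervonenkis dimension, the dimension bound for linear spaces, and a covering bound for data-dependent partitions.

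Our proof needs none of them. A spline has few monotone pieces, so after truncation it has total variation $o(n)$. Every such function is close to a step function on one nonrandom partition with $o(n)$ cells. It remains only to control the empirical masses of these cells, which Hoeffding's inequality does. We obtain the whole theorem of [12], without the logarithm and the auxiliary sequence $\beta_n$ in its growth conditions. As in [12], the data are bounded and $g$ is known. We do not treat the unbounded uncensored responses covered in [5].

The ingredients are classical. The quantile partition comes from the usual proof of the Glivenko–Cantelli theorem. The union bound over signs is the argument behind the Bretagnolle–Huber–Carol inequality [19, Proposition A.6.6]. The comparison of risks and the approximating spline are standard [4, 5]. Classes of bounded variation were studied by Bartlett et al. [2] and Long [13], and we claim no novelty for the uniform law over such classes proved below. Morvai et al. [14] used variation bounds to prove consistency of histogram estimates, and Baraud and Maillard [1] study regression over piecewise monotone classes. For a fixed linear space and no censoring, Mourtada et al. [15] removed the logarithm from the bound on the expected risk of truncated least squares. Our contribution is to see that total variation alone handles the random knots, the random degree and the censoring weights.

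Section 2 defines the estimator and the model. Section 3 contains the theorem and its proof. Section 4 checks the hypothesis for the usual censoring schemes and gives two counterexamples.

## 2. B-spline estimator

First, we fix the spline space. Take integers $K,M\ge1$ and knots
$$t_{-M}\le\dots\le t_0<\dots<t_K\le\dots\le t_{K+M}.$$
Let $B_j=B_{j,M,t}$, $-M\le j\le K-1$, be the normalized B-splines of degree $M$ on these knots, and let $S_{t,M}$ be their linear span. We use two basic properties [4, Chapter IX].

- **(B1)** $B_j$ vanishes outside $[t_j,t_{j+M+1})$ and is a polynomial of degree at most $M$ on each interval $[t_i,t_{i+1})$.
- **(B2)** $B_j\ge0$ and $\sum_jB_j\le1$ on $\mathbb R$, with $\sum_jB_j=1$ on $[t_0,t_K)$.

Both properties, and hence the theorem, remain valid if the splines are set to zero outside $[t_0,t_K)$.

Second, we describe the data. The covariate $X$ is real with law $\mu$, the response is $Y$, and $r(x)=\mathbf E(Y\mid X=x)$. We observe i.i.d. copies $(X_i,Z_i,\delta_i)$ of $(X,Z,\delta)$, where $\delta=0$ means that the response is uncensored. The empirical law of $X_1,\dots,X_n$ is $\mu_n$. We make the following hypothesis.

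**H:** There are constants $C,g_0>0$ and a known function $g$ such that, almost surely,

- $0\le Y\le C$, $\;0\le Z\le C$, and $Z=Y$ on $\{\delta=0\}$;
- $\mathbf P(\delta=0\mid X,Y)=g(Y)\ge g_0$.

This is the setting of [12], with $g_0=g(I)$. The bound on $Z$ is contained in the requirement $\max_{i\le n}Z_i\to C$ in definition (2.5) of that paper. There $g$ is introduced by conditioning on $Y$ alone, but the proof conditions on $(X,Y)$ when it computes the expected weighted loss. We state this assumption explicitly because the theorem is false without it (Section 4.3).

Put $W=\mathbf 1_{\{\delta=0\}}/g(Z)$, with $0/0=0$, and define $W_i$ likewise. By H we have $0\le W\le1/g_0$, $WZ=WY$ and $\mathbf E(W\mid X,Y)=1$. Hence
$$\mathbf E(W\mid X)=1,\qquad \mathbf E(WZ\mid X)=r(X).\tag{2.1}$$

Finally, let $\tilde r_n$ be any minimizer over $f\in S_{t,M}$ of
$$\frac1n\sum_{i=1}^nW_i\,|f(X_i)-Z_i|^2.\tag{2.2}$$
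The estimator is
$$r_n=\min\{\max\{\tilde r_n,0\},\,C_n\},\qquad C_n=\max_{i\le n}Z_i\le C.\tag{2.3}$$

## 3. Result

For $\gamma>0$, the part of the line where the knots are absent or too sparse is
$$E_n(\gamma)=(-\infty,t_0)\ \cup\bigcup_{\substack{1\le k\le K\\ t_k-t_{k-M-1}>\gamma}}[t_{k-1},t_k)\ \cup\ [t_K,\infty).$$

**Theorem 3.1.** *Assume H. For each $n$, let $K\le K_{\max}(n)$, $M\le M_{\max}(n)$ and the knots be chosen from the data, where the nonrandom bounds satisfy*
$$\frac{K_{\max}(n)M_{\max}(n)+M_{\max}(n)^2}{n}\longrightarrow0.\tag{3.1}$$
*Suppose that at least one of the following conditions holds:*
$$\mu\big(E_n(\gamma)\cap[-a,a]\big)\to0\quad\text{a.s., for all }a,\gamma>0;\tag{3.2}$$
$$\mu_n\big(E_n(\gamma)\cap[-a,a]\big)\to0\quad\text{a.s., for all }a,\gamma>0.\tag{3.3}$$
*Then*
$$\int|r_n(x)-r(x)|^2\,\mu(dx)\longrightarrow0\quad\text{a.s.}$$

This contains [12, Theorem 3.1]. That theorem assumes both (3.2) and (3.3). It also assumes $\beta_n\to\infty$ and $(K_{\max}M_{\max}+M_{\max}^2)\beta_n^4\log n/n\to0$, which together imply (3.1). Its further condition on $\beta_n$ is not needed, and its condition $\mathbf EY^2<\infty$ is automatic since $Y$ is bounded.

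The only probabilistic inequality we use is Hoeffding's [7]: if $U_1,\dots,U_n$ are i.i.d. and $|U_i|\le b$, then for $\varepsilon>0$,
$$\mathbf P\Big(\frac1n\sum_{i=1}^nU_i-\mathbf EU_1>\varepsilon\Big)\le e^{-n\varepsilon^2/(2b^2)}.$$

*Proof.* Write $\|\cdot\|$ for the norm of $L_2(\mu)$. The total variation $V(f)$ is the supremum of $\sum_i|f(x_{i+1})-f(x_i)|$ over finite increasing sequences of reals. Set
$$v_n=2M_{\max}(n)\big(K_{\max}(n)+2M_{\max}(n)+2\big),\qquad \mathcal V_n=\{f:\mathbb R\to[0,1]\,:\,V(f)\le v_n\}.$$
By (3.1), $v_n/n\to0$. For a bounded nonnegative function $\xi$ of $(X,Z,\delta)$, with sample values $\xi_i$, let
$$\Delta_n(\xi)=\sup_{f\in\mathcal V_n}\Big|\frac1n\sum_{i=1}^n\xi_if(X_i)-\mathbf E\,\xi f(X)\Big|.$$
We first show that every $f\in S_{t,M}$ with $0\le f\le C$ satisfies
$$\|r_n-r\|^2\le\|f-r\|^2+2C^2\Delta_n(W)+4C\Delta_n(WZ).\tag{3.4}$$
We then bound the terms on the right.

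**Step 1: the inequality.** The knots cut $\mathbb R$ into at most $K+2M+2$ intervals. By (B1), a spline is a polynomial of degree at most $M$ on each of them, so it has at most $M$ monotone pieces there. Truncation preserves monotonicity, and so does squaring a nonnegative function. Thus, for $u\in\{r_n,f\}$, the $[0,1]$-valued functions $u/C$ and $(u/C)^2$ have at most $v_n/2$ monotone pieces. Each piece, and each junction between two pieces, contributes at most $1$ to the variation. Both functions therefore belong to $\mathcal V_n$.

Let
$$J_n(u)=\frac1n\sum_{i=1}^nW_i\big(u(X_i)^2-2Z_iu(X_i)\big).$$
By (2.1), the population version of $J_n(u)$ is $\int(u^2-2ru)\,d\mu=\|u-r\|^2-\|r\|^2$. Hence, for $u\in\{r_n,f\}$,
$$\big|J_n(u)-\|u-r\|^2+\|r\|^2\big|\le C^2\Delta_n(W)+2C\Delta_n(WZ).$$
The criterion (2.2) differs from $J_n$ by a term that does not depend on the function. Since every $Z_i$ lies in $[0,C_n]$, the truncation (2.3) increases no absolute residual. So $J_n(r_n)\le J_n(\tilde r_n)\le J_n(f)$, and (3.4) follows.

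**Step 2: the approximation term, under (3.2).** Fix a uniformly continuous $h:\mathbb R\to[0,C]$, with modulus of continuity $\omega$, and put
$$f_n=\sum_jh(t_j)B_j\in S_{t,M}.$$
By (B2), $0\le f_n\le C$. If $x\notin E_n(\gamma)$, then $x\in[t_{k-1},t_k)$ for some $1\le k\le K$ with $t_k-t_{k-M-1}\le\gamma$. By (B1), $B_j(x)\ne0$ forces $k-M-1\le j\le k-1$, and so $|x-t_j|\le\gamma$. Now (B2) gives $|f_n(x)-h(x)|\le\omega(\gamma)$. Therefore
$$\|f_n-h\|^2\le\omega(\gamma)^2+C^2\mu\big(E_n(\gamma)\cap[-a,a]\big)+C^2\mu\big(\mathbb R\setminus[-a,a]\big).$$
Take $\gamma=1/a$, let $n\to\infty$, and then let $a\to\infty$ through the integers. This gives
$$\|f_n-h\|\to0\quad\text{a.s.}\tag{3.5}$$

**Step 3: the deviation terms.** We show that, whenever $0\le\xi\le b$ for a constant $b>0$,
$$\Delta_n(\xi)\to0\quad\text{a.s.}\tag{3.6}$$
Let $m=\lceil\sqrt{nv_n}\,\rceil$, so that $v_n/m\to0$ and $m/n\to0$. Consider the quantiles
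$$q_j=\min\{x:\mu((-\infty,x])\ge j/m\},\qquad1\le j<m.$$
These points and the open intervals that remain form a nonrandom partition of $\mathbb R$ into fewer than $2m$ cells. Each open cell has $\mu$-measure at most $1/m$. Define
$$\nu_n(A)=\frac1n\sum_{i=1}^n\xi_i\mathbf 1_A(X_i),\qquad\nu(A)=\mathbf E\,\xi\mathbf 1_A(X),\qquad D_n=\sum_{\text{cells }A}|\nu_n(A)-\nu(A)|.$$

For $f\in\mathcal V_n$, let $f^-\le f\le f^+$ be the step functions equal on each cell to the infimum and the supremum of $f$ there. They agree on the one-point cells. Each open cell has $\nu$-measure at most $b/m$, and the oscillations of $f$ on these cells sum to at most $V(f)$. Thus $\int(f^+-f^-)\,d\nu\le bv_n/m$, and
$$\int f\,d\nu_n-\int f\,d\nu\le\int f^+\,d(\nu_n-\nu)+\int(f^+-f^-)\,d\nu\le D_n+\frac{bv_n}m.$$
Using $f^-$ bounds the opposite difference in the same way. Hence $\Delta_n(\xi)\le D_n+bv_n/m$.

Now $D_n$ is the maximum of $\int s\,d(\nu_n-\nu)$ over the at most $4^m$ functions $s$ that equal $1$ or $-1$ on each cell. Hoeffding's inequality with $U_i=\xi_is(X_i)$ gives
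$$\mathbf P(D_n>\varepsilon)\le4^me^{-n\varepsilon^2/(2b^2)}.$$
This is summable in $n$ because $m/n\to0$. The Borel–Cantelli lemma yields $D_n\to0$ a.s., which proves (3.6).

**Conclusion.** The set $E_n(\gamma)\cap[-a,a]$ is a union of at most $K+2$ intervals, so its indicator belongs to $\mathcal V_n$. By (3.6) with $\xi=1$, conditions (3.2) and (3.3) are equivalent, and Step 2 applies in either case.

Taking $f=f_n$ in (3.4) and using (3.5) and (3.6), we obtain
$$\limsup_{n\to\infty}\|r_n-r\|\le\|h-r\|\quad\text{a.s.}$$
Continuous functions with compact support are dense in $L_2(\mu)$, and truncating them to $[0,C]$ does not increase their distance to $r$. We may therefore let $h$ run through a sequence with $\|h-r\|\to0$. $\square$

## 4. Examples

The estimator is that of [12], where simulations can be found. In Sections 4.1 and 4.2, the censoring variables are nonnegative and jointly independent of $(X,Y)$, and $0\le I\le Y\le C$ for a constant $I$.

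### 4.1. Right censored case

Here $Z=\min(Y,R)$ and $g(y)=\mathbf P(R\ge y)$. Hypothesis H holds if $g$ is known and $\mathbf P(R\ge C)>0$.

### 4.2. Mixed censored case

Here $Z=\max(\min(Y,R),L)$. In the twice censored model, $L$ and $R$ are independent and
$$g(y)=\mathbf P(L<y)\,\mathbf P(R\ge y).$$
In the doubly censored model, $L\le R$ and
$$g(y)=\mathbf P(L\le y\le R).$$
In both models, H holds if $g$ is known, $L\le C$ and $\mathbf P(L<I,\ R\ge C)>0$.

### 4.3. Limits of the hypotheses

In both examples below, $Y$ is uniform on $\{1,2\}$ and independent of $X$, so $r=3/2$.

*Conditioning on $Y$ alone is not enough in H.* Let $X$ be uniform on $\{0,1\}$. Set $\delta=0$ exactly when $Y=X+1$, and put $Z=1/2$ otherwise. Then $\mathbf P(\delta=0\mid Y)=1/2$, so $g=1/2$. Under (3.2), the points $0$ and $1$ eventually lie in $[t_0,t_K)$. On that interval $S_{t,M}$ contains the function $x+1$, which fits all uncensored observations exactly. Almost surely, for large $n$, we get $r_n(0)=1$ and $r_n(1)=2$, so $\|r_n-r\|^2=1/4$.

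*In (3.1), convergence to zero cannot be replaced by boundedness.* Let $X$ be uniform on $[0,1]$, with no censoring. Take $M=1$ and $K=n$. Let $t_0,\dots,t_{n-1}$ be the ordered covariates, and put $t_{-1}=t_0$ and $t_n=t_{n+1}=1$. The largest spacing tends to zero a.s., so (3.2) holds. On $[t_0,t_{n-1}]$, the estimate $r_n$ is the piecewise linear interpolant of the data. The mean of $(r_n-3/2)^2$ between two consecutive covariates is $1/4$ or $1/12$. Hence $\liminf_n\|r_n-r\|^2\ge1/12$ a.s.
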